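# Unlearning Graph Classifiers at Every Diffusion Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale graph classifiers are hard to unlearn because deleting one node can change the representation of the whole graph. Existing guarantees for the graph scattering transform therefore charge as much for removing a node as for replacing a graph. We show that this cost cannot be sustained over a sequence of requests. Our main result concerns any undirected graph with $g$ nodes, any order of deletions and any walk length $t$. Averaged over the starting node, the distribution of the $t$-step lazy random walk moves by only $g^{o(1)}$ in total variation, *summed over the entire deletion sequence*. The standard bound is proportional to $t$. It follows that diffusion scattering, and fixed-depth neural networks built from the same filters, have amortized node sensitivity $g^{-1+o(1)}$. No assumption on degrees or spectral gaps is needed. We also obtain a certified unlearning method that serves all removal requests in total time almost linear in the size of the training set.

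## 1 Introduction

A graph classifier trained on social or medical networks must cope with participants who later withdraw their data. A withdrawal usually removes one node from one training graph. It should be much cheaper than discarding that graph, particularly when the training graphs are few and large.

Pan, Chien and Milenkovic [1] approached this problem through the graph scattering transform (GST), a nonlinear embedding with no trained parameters. For removing a node's *features* from a graph with $g$ nodes, their error bound decays as $1/g$. For removing the *node*, it does not decay with $g$. Their method also recomputes the affected embedding after each request, at a cost of order $g^2$ per coefficient, which they describe as order-optimal.

The obstacle is the long reach of graph wavelets. A diffusion wavelet at scale $j$ runs a random walk for $2^j$ steps, so one deletion can affect every node. Resampling the walks that used deleted edges gives an amortized bound proportional to $2^j$. This is useless at the coarse scales that capture global structure. We ask whether an adversary can actually cause such global changes again and again.

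**Our contributions.** We prove that it cannot.

1. The total movement of the $t$-step random walk along any deletion sequence is $g^{o(1)}$, uniformly in $t$ (Theorem 4.1).
2. The same holds for nonlinear embeddings built from such walks, uniformly over their trainable parameters (Theorem 4.2).
3. The scattering embedding can be maintained deterministically under all deletions in almost-linear total time. This gives certified unlearning at that total cost (Theorem 4.3 and Corollary 4.4).
4. For multiscale networks trained by noisy gradient descent, exact unlearning of every node of every training graph needs only $g^{o(1)}$ retrainings in expectation, for fixed training hyperparameters (Corollary 4.5).

## 2 Related Works

**Machine and graph unlearning.** Certified removal is due to Guo et al. [2]. It was extended to linear graph models in [3] and to GSTs in [1]. ScaleGUN [4] maintains linear propagation with an amortized cost quadratic in the number of hops. We certify an approximate optimizer by adding Gaussian noise, as in [5]. Our exact method uses the coupling approach of Ullah et al. [6].

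**Scattering transforms.** The stability theorems in [7, 8] compare two nearby graph operators. They depend on a spectral gap or on the structure of the perturbation. Zou and Lerman [9] point out that general stability under edge removal is difficult, since one edge can change the topology. Our bounds allow individual changes to be large and control their sum.

**Dynamic random walks.** Bounds for dynamic PageRank [10, 11] and nonlinear propagation [12] grow polynomially with the inverse teleport probability. Recent algorithms for undirected random-walk quantities assume expansion [13]. For infinitely long walks, only connected components matter, and our theorem reduces to the classical argument that charges each split to its smaller side [14]. We know of no earlier subpolynomial movement bound that covers all intermediate lengths.

**Electrical networks.** The closest structural result is the localization of electrical flows, proved by Schild, Rao and Srivastava [15] and sharpened in [16]. It bounds absolute electrical interactions in one fixed network. We need such a bound when the network changes after every term. Goranci et al. [17] control the recourse of Schur complements under oblivious insertions, using auxiliary terminals.

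Our proof uses the Rademacher–Menshov dyadic argument, Maz'ya's truncation [18], Nash-type estimates [19] and Richardson extrapolation. The alternative between a small poorly connected set and few slow eigenvectors is in the spirit of [20]. Our algorithm calls the flow and Laplacian algorithms of [21, 22].

## 3 Preliminaries

Graphs are undirected and have at most $g\ge3$ nodes. Write $W$ for the weighted adjacency matrix, $D=\operatorname{diag}(\deg)$ for the degree matrix and $\mathcal L=D-W$ for the Laplacian. Put $\operatorname{vol}=\sum_u\deg(u)$ and $\pi=\deg/\operatorname{vol}$. The lazy walk and its resolvents are

$$S=\tfrac12(I+D^{-1}W),\qquad R_\tau=(I+\tau(I-S))^{-1}\quad(\tau>0).$$

At an isolated node the walk stays put. Both matrices are stochastic and reversible with respect to $\deg$. The rows of $R_\tau$ are personalized PageRank vectors. Throughout,

$$\Xi=\Xi(g)=\exp\!\big(C(\log g)^{2/3}(\log\log g)^{1/3}\big)=g^{o(1)}.$$

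The absolute constant $C$ may change between occurrences, so $\Xi$ absorbs polylogarithmic factors and fixed powers of itself.

**Graph embedding via GST.** The diffusion wavelets are $H_0=I-S$ and $H_j=S^{2^{j-1}}-S^{2^j}$ for $1\le j<J$, where $J\ge2$. The diffusion and geometric wavelets listed in [1] are diagonal conjugates of these. For a signal $x$ with $\|x\|_\infty\le1$, the embedding $z(\mathcal G)\in\mathbb R^d$ collects the coefficients

$$\pi^\top\big|H_{j_l}\cdots|H_{j_2}|H_{j_1}x||\cdots\big|,\qquad 1\le l<L,$$

together with $\pi^\top x$. Thus $d=\sum_{l<L}J^l$. All signals after the first layer lie in $[0,2]$. A graph without edges has embedding zero.

**Diffusion networks.** More generally, let $h^0=x$ and

$$h^l(u)=\psi_l\big(\theta;(S^{t_{l,1}}h^{l-1})(u),\dots,(S^{t_{l,r}}h^{l-1})(u)\big),\qquad z_\theta(\mathcal G)=\sum_u\pi(u)h^L(u).$$

The signals may be vector-valued, the walk lengths $t_{l,i}\ge0$ are arbitrary integers, and $\theta\in\Theta$ is trainable. We assume that $\|h^l(u)\|\le B$ always, and that each $\psi_l$ is $\Gamma$-Lipschitz in each signal argument on the ball of radius $B$, with $\Gamma\ge1$. Every scattering coefficient is such a network with $r=B=2$ and $\Gamma=1$.

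**Removal requests.** A *deletion sequence* $\mathcal G_0,\mathcal G_1,\dots$ removes an arbitrary set of edges at each step. A node is removed by deleting all its edges, after which neither it nor its features affect the embedding. Degrees are always those of the current graph. A subscript $k$ refers to $\mathcal G_k$. For a stochastic matrix $Q$ determined by the graph, its movement at step $k$ is

$$\Delta_k(Q)=\sum_u\deg_{k+1}(u)\,\|Q_k(u,\cdot)-Q_{k+1}(u,\cdot)\|_1 .$$

**Certified approximate removal.** The classifier is trained on $n$ labeled graphs with the risk

$$\frac1n\sum_{i=1}^n\ell(w^\top z_i,y_i)+\frac\lambda2\|w\|^2. \tag{1}$$

We assume that $\ell$ is convex, that $|\ell'|\le C_2$ and that $\ell'$ is $\gamma_1$-Lipschitz, for constants $C_2$ and $\gamma_1$. Logistic loss qualifies. Let $P$ be the law of a released model and $P'$ the law of a model trained afresh on the remaining data. The release is $(\epsilon,\delta)$-*certified* if $P(\mathcal T)\le e^\epsilon P'(\mathcal T)+\delta$ and $P'(\mathcal T)\le e^\epsilon P(\mathcal T)+\delta$ for all events $\mathcal T$. It is *exact* if $P=P'$.

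## 4 Unlearning Graph Classifiers

We begin with the structural result on which the others rest.

**Theorem 4.1.** *For every deletion sequence of a graph with $g$ nodes and arbitrary positive edge weights, every integer $t\ge0$ and every $\tau>0$,*

$$\sum_k\Delta_k(S^t)\le\Xi(g)\operatorname{vol}_0,\qquad \sum_k\Delta_k(R_\tau)\le\Xi(g)\operatorname{vol}_0 .$$

The proof is in Appendix A. Apart from the effect on degrees, deleting an edge changes a resolvent by a rank-one matrix $hh^\top$, whose entrywise norm is $\|h\|_1^2$. For a fixed signal $y$, monotonicity of electrical energy bounds the sum of $(h^\top y)^2$ over deletions. The difficulty is that $\|h\|_1$ requires a different sign vector $y$ for each deletion.

We resolve this by absorbing the walk at the edges that have *not yet been deleted*. Small groups of deletions with low capacity are treated recursively. Effects that are decided at a much shorter time scale are also treated recursively. What remains involves few slow modes, and a trace potential pays for it.

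*Remark.* The factor $\Xi$ cannot be replaced by $o(\log g)$. Take a path with $g=2^r$ nodes and bisect all its components in $r-1$ rounds. As $t\to\infty$, each round moves every row of $S^t$ by at least $1$ in $\ell_1$, while the volume stays above $\operatorname{vol}_0/2$.

Theorem 4.1 controls the action of the filter on all bounded signals at once. It therefore passes through nonlinearities and learned weights.

**Theorem 4.2.** *For every deletion sequence of an unweighted graph and every diffusion network,*

$$\sum_k\sup_{\theta\in\Theta}\|z_\theta(\mathcal G_k)-z_\theta(\mathcal G_{k+1})\|\le BL(r\Gamma)^L\,\Xi(g).$$

*In particular, every scattering coefficient has total variation at most $L2^L\Xi(g)$, regardless of its scales.*

At fixed depth, deleting all $g$ nodes in the worst order thus moves a coefficient by $g^{-1+o(1)}$ per node. Up to the subpolynomial factor, this is the sensitivity of an average of $g$ bounded numbers.

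*Remark.* Amortization is necessary. On a path, let $x=1$ on one half and $x=-1$ on the other. Pairing with the first cosine eigenvector shows that $\pi^\top|H_jx|=\Omega(1)$ when $2^j\asymp g^2$. Deleting a middle node makes this coefficient zero.

**Complexity of unlearning.** Since the filters move little in total, the embedding rarely needs to be recomputed. The times at which it does can be detected cheaply.

**Theorem 4.3.** *Consider an unweighted graph with at most $m$ edges, where $m\ge g$. Let $2^J\le g^{O(1)}$ and $0<\eta<1$. A deterministic online algorithm maintains $\hat z$ with $\|\hat z-z(\mathcal G_k)\|\le\eta$ under any deletion sequence. Its total time is $m^{1+o(1)}\operatorname{poly}(d/\eta)$, and $\hat z$ changes at most $g^{o(1)}\operatorname{poly}(d/\eta)$ times.*

**Algorithm 1 (training and unlearning).** The parameters are a noise level $\alpha$ and an accuracy $\eta$.

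1. Start the algorithm of Theorem 4.3 on each training graph.
2. Compute $w$ within distance $\eta$ of the minimizer of (1) for the embeddings $\hat z_i$. Release $w+b$, where $b\sim\mathcal N(0,\alpha^2I)$.
3. Pass each request to the affected graph. If the embeddings have changed more than $n\eta/(4\sqrt d)$ times since the last fit, fit $w$ again. Release $w+b$ with fresh noise.

**Corollary 4.4.** *Suppose all $n$ training graphs satisfy the hypotheses of Theorem 4.3. For any $\alpha>0$ and $\epsilon,\delta\in(0,1)$, one can choose $\eta$ so that every release of Algorithm 1 is $(\epsilon,\delta)$-certified. Training and all removal requests together take time*

$$n\,m^{1+o(1)}\operatorname{poly}\big(d,\lambda^{-1},\alpha^{-1},\epsilon^{-1},\log\delta^{-1}\big).$$

For fixed parameters, this is within $m^{o(1)}$ of the cost of reading the training set. On sparse graphs it is $g^{o(1)}$ per node, amortized over the removal of all nodes.

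**Trainable embeddings.** Now train a diffusion network on $n$ unweighted graphs. Assume that $\Theta$ is compact and convex, and that the maps $\psi_l$ and the loss are $C^2$. The average loss $\mathcal R(\theta)$ need not be convex. Starting from a fixed $\theta_0$, run $N$ steps of

$$\theta_{s+1}=\operatorname{Proj}_\Theta(\theta_s-\gamma\zeta_s),\qquad \zeta_s\sim\mathcal N(\nabla\mathcal R(\theta_s),\alpha^2I).$$

**Corollary 4.5.** *This learner admits exact unlearning for every request sequence fixed in advance. Each request takes $O(N)$ gradient evaluations on the affected graph alone. In addition, the expected number of retrainings over the whole sequence is at most $C'N\Xi(g)/\alpha$. The constant $C'$ depends on the layer maps, the loss, $\Theta$ and the feature bound. It does not depend on $n$, the graphs or the walk lengths.*

## 5 Discussion

**The quadratic cost.** The order-optimality argument in [1] concerns recomputing a graph convolution after each request. Corollary 4.4 shows that certification does not require this. We make no claim about maintaining the exact embedding. Our running time is asymptotic and relies on flow algorithms with large overheads. We report no experiments.

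**What is certified.** The guarantee in Corollary 4.4 applies to each released model separately. It does not cover the joint law of all releases, or the internal data structures, which may retain deleted information.

**Scope.** We use undirected graphs, bounded features and degree-weighted averaging. Theorem 4.1 also covers insertion sequences, by reversing time. It cannot cover arbitrary mixtures of insertions and deletions, since the middle edge of a path could be toggled indefinitely. We do not treat general spectral wavelets.

## 6 Conclusion

Along any deletion sequence, diffusion on an undirected graph has subpolynomial total variation at every time scale. This gives nearly optimal amortized node stability for nonlinear multiscale embeddings, and certified unlearning in almost-linear total time. It remains open whether $\Xi(g)$ can be replaced by a power of $\log g$.

## References

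[1] C. Pan, E. Chien, O. Milenkovic. Unlearning graph classifiers with limited data resources. WWW 2023.

[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML 2020.

[3] E. Chien, C. Pan, O. Milenkovic. Efficient model updates for approximate unlearning of graph-structured data. ICLR 2023.

[4] L. Yi, Z. Wei. Scalable and certifiable graph unlearning: overcoming the approximation error barrier. ICLR 2025.

[5] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT 2021.

[6] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.

[7] F. Gama, A. Ribeiro, J. Bruna. Diffusion scattering transforms on graphs. ICLR 2019.

[8] F. Gama, J. Bruna, A. Ribeiro. Stability of graph scattering transforms. NeurIPS 2019.

[9] D. Zou, G. Lerman. Graph convolutional neural networks via scattering. arXiv:1804.00099.

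[10] H. Zhang, P. Lofgren, A. Goel. Approximate personalized PageRank on dynamic graphs. KDD 2016.

[11] R. Jayaram, J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Dynamic PageRank: algorithms and lower bounds. arXiv:2404.16267.

[12] K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929.

[13] R. Peng, S. Sachdeva, J. Yang, Y. Zhao. Fully dynamic random-walk quantities on undirected expanders and κ-uniform directed graphs. arXiv:2610.17712.

[14] S. Even, Y. Shiloach. An on-line edge-deletion problem. JACM, 1981.

[15] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.

[16] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. 2026.

[17] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247.

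[18] V. Maz'ya. *Sobolev Spaces*. Springer, 2011.

[19] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electronic Journal of Probability, 2006.

[20] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.

[21] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830.

[22] J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. FOCS 2020.

[23] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

## A Proof of Theorem 4.1

Notation introduced in this appendix is local to it. Absolute values of vectors, and inequalities between vectors, are entrywise. The symbol $\preceq$ denotes the positive semidefinite order.

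### A.1 An electrical formulation

Call a matrix $A$ *grounded* if it is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Then $A^{-1}$ is entrywise nonnegative, and

$$\phi^\top A\phi=\sum_{u<v}|A_{uv}|(\phi(u)-\phi(v))^2+\sum_u(A\mathbf1)(u)\,\phi(u)^2. \tag{2}$$

A *sweep* of length $T$ and step $c>0$ consists of grounded matrices $A_1,\dots,A_{T+1}$ and vectors $b_k=e_{u_k}-e_{v_k}$ such that

$$A_k-A_{k+1}\succeq c\,b_kb_k^\top\qquad(1\le k\le T).$$

Keeping any subset of the indices, together with the last matrix, gives another sweep. For $\sigma\ge0$ define

$$a_k(\sigma)=\max\{b_k^\top\phi:\|\phi\|_\infty\le1,\ |A_k\phi|\le\sigma\},\qquad s_k(\sigma)=\sigma^\top|A_k^{-1}b_k|.$$

These quantities satisfy

$$s_k(\sigma')\le a_k(\sigma)\quad\text{if }0\le\sigma'\le\sigma\text{ and }\sigma'\le A_k\mathbf1, \tag{3}$$

$$a_k(\sigma)\le2\sigma^\top|(A_k+\operatorname{diag}\sigma)^{-1}b_k|. \tag{4}$$

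For (3), take $\phi=A_k^{-1}\operatorname{diag}(\sigma')\operatorname{sign}(A_k^{-1}b_k)$. For (4), note that every feasible $\phi$ has $|(A_k+\operatorname{diag}\sigma)\phi|\le2\sigma$.

Let $\Psi(T,\rho)$ be the least constant such that

$$c\sum_ka_k(\sigma)^2\le\Psi(T,\rho)\,\beta$$

for every sweep of length $T'\le T$, every $\sigma\ge0$ and every $\beta>0$ with $\|\sigma\|_1\le\beta$ and $cT'\le\rho\beta$. The function $\Psi$ is nondecreasing in both arguments and vanishes for $T<1$. Since $a_k\le2$, we have $\Psi(T,\rho)\le4\rho$.

**Proposition A.1.** $\Psi(N,N)\le\Xi(N)$ *for $N\ge3$.*

It suffices to treat large $N$. Put $q=2+\lceil\log_2N\rceil$. Until the proposition is proved, all sweeps have length at most $N$.

Call $\sigma$ *admissible* if $0\le\sigma\le A_k\mathbf1$ for all $k$. Then $A_k^{-1}\sigma\le\mathbf1$. For a given sweep put

$$M_k=\sum_{j=k}^Te_{u_j}e_{u_j}^\top,\qquad G_k^\Lambda=(A_k+\Lambda M_k)^{-1}.$$

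The matrices $A_k+\Lambda M_k$ also form a sweep. The identity

$$G_k^\Lambda-G_k^{\Lambda'}=(\Lambda'-\Lambda)\,G_k^\Lambda M_kG_k^{\Lambda'} \tag{5}$$

shows that $G_k^\Lambda$ decreases entrywise in $\Lambda$. The *capacity* of a nonempty set $Z$ of indices is

$$\operatorname{cap}(Z)=\min\{\chi^\top A_{\min Z}\,\chi:\chi(u_j)=1\text{ for all }j\in Z\}.$$

### A.2 Three estimates

**Lemma A.2 (maximal inequality).** *Let $\sigma$ be admissible, let $E\ge\min\{\|\sigma\|_1,\operatorname{cap}([T])\}$, and let $\Lambda>0$. There are vectors $F_k\ge G_k^\Lambda\sigma$ with*

$$\Lambda\sum_j\max_{k\le j}F_k(u_j)^2\le q^2E,\qquad c\sum_k(b_k^\top F_k)^2\le E .$$

*Proof.* If $E\ge\|\sigma\|_1$, define

$$J_k(F)=F^\top(A_k-\operatorname{diag}\sigma)F+\sum_u\sigma(u)(1-F(u))^2+\Lambda F^\top M_kF .$$

Its minimizer is $F_k=G_k^\Lambda\sigma$, and $J_1(0)\le E$. Otherwise define

$$J_k(F)=(\mathbf1-F)^\top A_k(\mathbf1-F)+\Lambda F^\top M_kF .$$

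Its minimizer is $F_k=G_k^\Lambda A_k\mathbf1\ge G_k^\Lambda\sigma$, and $J_1(\mathbf1-\chi)\le E$ when $\chi$ attains the capacity.

In both cases put $E_k=\min J_k\ge0$. Then $\Lambda F_1^\top M_1F_1\le E_1\le E$, and

$$E_k-E_{k+1}\ge J_k(F_k)-J_{k+1}(F_k)\ge c(b_k^\top F_k)^2.$$

Summing proves the second claim. For $k<l$, expanding $J_l$ around its minimizer gives

$$\Lambda\sum_{j\ge l}(F_k-F_l)(u_j)^2\le J_l(F_k)-E_l\le E_k-E_l. \tag{6}$$

Use the binary expansion of $k-1$ to write $F_k$ as $F_1$ plus increments over dyadic intervals $[1+i2^r,1+(i+1)2^r]\subseteq[1,k]$. There are at most $q$ terms. By Cauchy–Schwarz,

$$\max_{k\le j}F_k(u_j)^2\le q\Big(F_1(u_j)^2+\sum_{[k,l]\text{ dyadic},\ l\le j}(F_k-F_l)(u_j)^2\Big).$$

Multiply by $\Lambda$ and sum over $j$. By (6), the intervals of each length contribute at most $E$ inside the parentheses. There are at most $q-1$ lengths. ∎

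The next lemma says that a small potential at the deletion sites reduces the parameter $\rho$.

**Lemma A.3 (screening).** *Let $\sigma$ and $E>0$ be as in Lemma A.2. Suppose that $(A_k^{-1}\sigma)(u_j)\le\varepsilon$ for all $k\le j$, where $\varepsilon>0$ and $\rho':=cT\varepsilon^2/E\le N$. Then*

$$c\sum_ks_k(\sigma)^2\le Cq^6E\,\big(1+\Psi(T,\rho')\big).$$

*Proof.* Set $\Lambda_0=0$ and $\Lambda_i=2^{i-1}E/(T\varepsilon^2)$ for $i\ge1$. Let $p$ be the first index with $\Lambda_p\ge c$, so that $p\le q$. Put

$$f_{ij}=\max_{k\le j}(G_k^{\Lambda_i}\sigma)(u_j)\le\varepsilon.$$

Telescoping (5) gives

$$s_k(\sigma)\le\sigma^\top|G_k^{\Lambda_p}b_k|+\sum_{i<p}\Lambda_{i+1}\sum_{j\ge k}f_{ij}\,|G_k^{\Lambda_{i+1}}b_k|(u_j). \tag{7}$$

Take $F_k$ from Lemma A.2 at $\Lambda_p$. The first term of (7) is at most

$$F_k(u_k)+F_k(v_k)\le2F_k(u_k)+|b_k^\top F_k|.$$

Since $c\le\Lambda_p$, the sum of its squares, multiplied by $c$, is at most $10q^2E$.

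Now fix $i<p$. We have $\Lambda_{i+1}\sum_jf_{ij}^2\le2q^2E$. This follows from Lemma A.2 if $i\ge1$, and from $f_{ij}\le\varepsilon$ if $i=0$. For $0\le r<p$ let

$$Z_r=\{j:\varepsilon2^{-r-1}<f_{ij}\le\varepsilon2^{-r}\},$$

and let $Z_p$ contain the remaining indices. The vectors $\sigma_r=\Lambda_{i+1}\sum_{j\in Z_r}e_{u_j}$ satisfy

$$\|\sigma_r\|_1\le\beta_r:=8q^24^rE/\varepsilon^2 .$$

For $r=p$ this uses $\Lambda_{i+1}T\le2^pE/\varepsilon^2$. Also $cT\le\rho'\beta_r$.

The part of $\sigma_r$ with $j\ge k$ is at most $(A_k+\Lambda_{i+1}M_k)\mathbf1$. By (3), the contribution of the pair $(i,r)$ to (7) is therefore at most $\varepsilon2^{-r}a_k(\sigma_r)$, computed in the sweep $A_k+\Lambda_{i+1}M_k$. The sum of its squares, multiplied by $c$, is at most

$$\varepsilon^24^{-r}\beta_r\Psi(T,\rho')=8q^2E\,\Psi(T,\rho').$$

There are at most $q(q+1)$ pairs, so Minkowski's inequality finishes the proof. ∎

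When no small set has low capacity, smoothing gives a bound with no recursive term.

**Lemma A.4 (trace bound).** *Let $s,\Lambda>0$. Suppose that $\operatorname{cap}(Z)\ge32\Lambda|Z|$ whenever $1\le|Z|\le s$. Then $P_k=\Lambda G_k^\Lambda M_k$ satisfies*

$$c\sum_k\|b_k^\top P_k^q\|_1^2\le2\Lambda T(1+2T/s).$$

*Proof.* Fix $k$. Write $M=M_k$, $\langle\phi,\psi\rangle_M=\phi^\top M\psi$, $\|\phi\|_M^2=\langle\phi,\phi\rangle_M$ and $\|\phi\|_{1,M}=\mathbf1^\top M|\phi|$. The matrix $A'=(A_k+A_{k+1})/2$ is grounded, and $A'\succeq A_k/2$.

*Step 1: a Nash inequality.* We claim that every $\phi$ satisfies

$$\|\phi\|_M^2\le\Lambda^{-1}\phi^\top A'\phi+\tfrac2s\|\phi\|_{1,M}^2. \tag{8}$$

Put $\vartheta=\|\phi\|_{1,M}/s$ and $\psi=(|\phi|-\vartheta)_+$. Then $\phi^2\le\psi^2+2\vartheta|\phi|$, and $\psi(u_j)>0$ for at most $s$ indices $j\ge k$. For $r\in\mathbb Z$ put

$$\psi_r=\min\{(\psi-2^r)_+,2^r\},\qquad Z_r=\{j\ge k:\psi(u_j)\ge2^{r+1}\}.$$

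The function $\psi_r/2^r$ equals $1$ at the sites of $Z_r$. If $Z_r$ is nonempty, then $A_k\succeq A_{\min Z_r}$. Hence $\psi_r^\top A_k\psi_r\ge32\Lambda4^r|Z_r|$. By (2),

$$\sum_r\psi_r^\top A_k\psi_r\le\psi^\top A_k\psi\le\phi^\top A_k\phi.$$

It follows that

$$\|\psi\|_M^2\le\sum_r4^{r+2}|Z_r|\le\frac{\phi^\top A_k\phi}{2\Lambda}\le\frac{\phi^\top A'\phi}{\Lambda},$$

which proves (8).

*Step 2: a diagonal bound.* Let $X'=\Lambda(A'+\Lambda M)^{-1}$. The matrix $X'M$ is substochastic and self-adjoint for $\langle\cdot,\cdot\rangle_M$. Put $\phi_0=e_{u_k}/M_{u_ku_k}$ and $\phi_j=(X'M)^j\phi_0$. Then $\|\phi_0\|_M\le1$, $\|\phi_j\|_{1,M}\le1$, and

$$\Lambda^{-1}\phi_j^\top A'\phi_j=\langle\phi_j,\phi_{j-1}\rangle_M-\|\phi_j\|_M^2 .$$

Substituting into (8) gives $\|\phi_j\|_M^2\le\frac13\|\phi_{j-1}\|_M^2+\frac4{3s}$, so $\|\phi_j\|_M^2\le3^{-j}+2/s$. With $p=2q-1$, we obtain

$$\big[(X'M)^{p-1}X'\big]_{u_ku_k}=\langle\phi_{q-1},\phi_q\rangle_M\le3^{1-q}+2/s. \tag{9}$$

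*Step 3: the potential.* Let $X_k=\Lambda G_k^\Lambda$ and $\Phi_k=\operatorname{tr}(X_kM_k)^p$. The function $\operatorname{tr}(XM)^p$ is convex and nondecreasing in each positive semidefinite argument separately. We pass from $\Phi_k$ to $\Phi_{k+1}$ in three moves.

First replace $X_k$ by $X'$. We have

$$X'-X_k\succeq\Lambda^{-1}X_k(A_k-A')X_k\succeq\frac c{2\Lambda}X_kb_kb_k^\top X_k.$$

Put $Y=M^{1/2}X_kM^{1/2}$. By convexity, the potential increases by at least

$$\frac{pc}{2\Lambda}\|Y^{q-1}M^{1/2}X_kb_k\|_2^2\ge\frac{pc}{2\Lambda T}\|b_k^\top P_k^q\|_1^2 .$$

The last inequality is Cauchy–Schwarz, using $(P_k^q)^\top b_k=M^{1/2}Y^{q-1}M^{1/2}X_kb_k$ and $\operatorname{tr}M\le T$.

Next replace $M_k$ by $M_{k+1}=M_k-e_{u_k}e_{u_k}^\top$. By convexity and (9), the potential decreases by at most $p(3^{1-q}+2/s)$.

Finally replace $X'$ by $X_{k+1}\succeq X'$, which does not decrease the potential.

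Sum over $k$. Since $\Phi_1\ge0$, $\Phi_{T+1}=0$ and $T3^{1-q}\le1$, the lemma follows. ∎

### A.3 Proof of Proposition A.1

We show that, for $T,\rho\le N$, $K\ge q^2$ and $H\ge2$,

$$\Psi(T,\rho)\le Cq^6\Big(K^6\big(H+\Psi(T/H,\rho)\big)+\Psi(T,\rho/K)\Big). \tag{10}$$

Take a sweep of length $t\le T$. Rescale the matrices, $c$ and $\sigma$ so that $\beta=1$. Thus $\|\sigma\|_1\le1$ and $ct\le\rho$. Add $\operatorname{diag}\sigma$ to every matrix. Then $\sigma$ is admissible, and by (4) it suffices to bound $c\sum_ks_k(\sigma)^2$. Set

$$\lambda=K^3/t,\qquad\Lambda=K^6/t .$$

**Small sets of low capacity.** Choose a maximal family of disjoint nonempty index sets $Z$ with $|Z|\le t/H$ and $\operatorname{cap}(Z)<32\Lambda|Z|$. Apply Lemma A.3 to the sweep on each $Z$, with $\varepsilon=1$ and $E=32\Lambda|Z|$. Here $\rho'=c/(32\Lambda)\le\rho$. Together these sets contribute at most

$$Cq^6K^6\big(1+\Psi(T/H,\rho)\big).$$

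From now on restrict to the remaining indices, and define $M_k$ and $G_k$ for this shorter sweep. By maximality, it satisfies the hypothesis of Lemma A.4 with $s=t/H$. The matrices

$$Q_k=\lambda G_k^\lambda M_k,\qquad P_k=\Lambda G_k^\Lambda M_k$$

are substochastic. From $A_k^{-1}=G_k^\lambda+\lambda A_k^{-1}M_kG_k^\lambda$ and $A_k^{-1}\sigma\le\mathbf1$, we get

$$s_k(\sigma)\le\sigma^\top|G_k^\lambda b_k|+\|b_k^\top Q_k\|_1. \tag{11}$$

**The first term of (11).** This is $s_k(\sigma)$ for the sweep $A_k+\lambda M_k$. Call an index $j$ *exposed* if

$$\max_{k\le j}(G_k^\lambda\sigma)(u_j)>K^{-1/2}.$$

By Lemma A.2 with $E=1$, at most $q^2K/\lambda\le t/K$ indices are exposed. Restrict the sweep $A_k+\lambda M_k$ to them. By (3), they contribute at most $\Psi(T,\rho/K)$.

Now restrict the same sweep to the other indices. Lemma A.3 applies with $E=1$ and $\varepsilon=K^{-1/2}$, so they contribute at most $Cq^6(1+\Psi(T,\rho/K))$.

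**The second term of (11).** Put $\vartheta=\lambda/\Lambda=K^{-3}$. The resolvent identity gives $Q_k=\vartheta P_k+(1-\vartheta)P_kQ_k$. Iterating it $q$ times and using substochasticity,

$$\|b_k^\top Q_k\|_1\le q\vartheta\|b_k^\top P_k\|_1+\|b_k^\top P_k^q\|_1 .$$

By (3), $\|b_k^\top P_k\|_1\le a_k(\Lambda M_1\mathbf1)$ in the sweep $A_k+\Lambda M_k$. Since $\|\Lambda M_1\mathbf1\|_1\le K^6$,

$$c\sum_k\big(q\vartheta\|b_k^\top P_k\|_1\big)^2\le q^2\,\Psi(T,\rho/K^6).$$

Lemma A.4 gives $c\sum_k\|b_k^\top P_k^q\|_1^2\le2K^6(1+2H)$. Adding the contributions proves (10).

**Solving the recursion.** The function $U=\Psi+H$ satisfies

$$U(T,\rho)\le Cq^6\big(K^6U(T/H,\rho)+U(T,\rho/K)\big),$$

and $U\le H+4$ if $T<1$ or $\rho\le1$. By induction on $a+b$, for nonnegative integers $a$ and $b$,

$$U(T,\rho)\le(H+4)(2Cq^6)^{a+b}K^{6a}\qquad\text{whenever }T<H^a\text{ and }\rho\le K^b.$$

Choose

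$$\log K=(\log N)^{1/3}(\log\log N)^{2/3},\qquad \log H=(\log N)^{2/3}(\log\log N)^{1/3}.$$

Then $K\ge q^2$ for large $N$. We may take $a\le1+\log N/\log H$ and $b\le1+\log N/\log K$. The logarithm of the resulting bound is $O(\log H)$. ∎

### A.4 Resolvents

For a matrix, let $\|\cdot\|_\Sigma$ be the sum of the absolute values of its entries.

**Lemma A.5.** *Take a deletion sequence and positive node masses $\mu_0\ge\mu_1\ge\cdots$. Put $\mathsf M_k=\operatorname{diag}\mu_k$ and $Q_k=(\mathcal L_k+\mathsf M_k)^{-1}\mathsf M_k$. Then*

$$\sum_k\|\mathsf M_{k+1}(Q_k-Q_{k+1})\|_\Sigma\le\Xi(g)\|\mu_0\|_1 .$$

*Proof.* Rescale weights and masses so that $\|\mu_0\|_1=1$. Within each step, first delete the edges one at a time, and then lower the masses.

Lowering $\mathsf M$ to $\mathsf M'$ changes $Q$ to $Q'$, where

$$\mathsf M'(Q-Q')=Q'^\top(\mathsf M-\mathsf M')(I-Q).$$

Since $Q$ and $Q'$ are stochastic, this has norm at most $2\operatorname{tr}(\mathsf M-\mathsf M')$. All changes of mass therefore contribute at most $2$.

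Consider deleting an edge with weight $w$ and incidence vector $b$, at the current masses $\mathsf M$. Let $G(\omega)$ be the inverse of the Laplacian plus $\mathsf M$ when this edge has weight $\omega$. Put $r=b^\top G(0)b$ and $s(\omega)=\|\mathsf MG(\omega)b\|_1$. The Sherman–Morrison formula gives

$$s(\omega)=\frac{s(0)}{1+\omega r},\qquad\|\mathsf M(G(0)-G(w))\mathsf M\|_\Sigma=\frac{w\,s(0)^2}{1+wr}.$$

Let $c$ be the integer power of two with $c\le\min\{w,1/r\}<2c$. The deletion then contributes at most $8c\,s(c)^2$.

Stochasticity gives $s(c)\le2$. We also have $s(c)\le1/c$. To see this, write $s(c)=b^\top\phi$ with $\phi=G(c)\mathsf My$ and $\|y\|_\infty\le1$. The net currents $\mathsf M(y-\phi)$ sum to zero and have $\ell_1$ norm at most $2$. So the current leaving any upper level set of $\phi$ is at most $1$. For a level set separating the two endpoints, that current is at least $c\,s(c)$.

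An edge with $c\notin[g^{-2},g^2]$ thus contributes at most $32g^{-2}$. All such edges contribute $O(1)$.

There are $O(\log g)$ other values of $c$. For each, list its edges in order of deletion. Their matrices $G(c)^{-1}$, followed by the matrix just after the last deletion, form a sweep with step $c$ and length at most $g^2$. By (3), each $s(c)$ is at most the corresponding $a_k(\mu_0)$. This class contributes at most $8\Psi(g^2,g^4)\le\Xi(g)$. ∎

Apply the lemma with $\mu_k=(2/\tau)\deg_k+\iota\mathbf1$ and let $\iota\downarrow0$. Then $Q_k$ tends to the resolvent $R_\tau$ of $\mathcal G_k$. Dividing by $2/\tau$ proves the second bound of Theorem 4.1.

### A.5 Powers of the walk

Let $Q$ be $S$ or $R_\tau$. We have $Q_k^n-Q_{k+1}^n=\sum_{i<n}Q_{k+1}^i(Q_k-Q_{k+1})Q_k^{n-1-i}$, and $\deg_{k+1}$ is stationary for $Q_{k+1}$. This gives the first bound below. The second follows by comparing rows directly.

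$$\Delta_k(Q^n)\le n\Delta_k(Q),\qquad\Delta_k(S)\le\operatorname{vol}_k-\operatorname{vol}_{k+1}. \tag{12}$$

These bounds settle all walks of length at most $\Xi$. Longer walks reduce to resolvents.

**Lemma A.6.** *There is $t_0\le\Xi$ with the following property. For every integer $t\ge t_0$ there are $p=O(\sqrt{\log g})$ positive integers $n_i\le t_0$ and reals $\alpha_i$ with $\sum_i|\alpha_i|\le\Xi$ such that*

$$\Big|(1-x/t)^t-\sum_i\alpha_i(1+x/n_i)^{-n_i}\Big|\le g^{-6}\qquad(0\le x\le t).$$

*Proof.* Put $n_i=2^{p+1+i}p^2$ and $h_i=1/n_i$ for $0\le i<p$, and let $t_0=n_{p-1}$. Use the Lagrange weights at $h_*=-1/t$:

$$\alpha_i=\prod_{j\ne i}\frac{h_*-h_j}{h_i-h_j}.$$

Each factor has absolute value at most $4$, so $|\alpha_i|\le4^p$. With $F(h)=(1+hx)^{-1/h}$, we must bound $|F(h_*)-\sum_i\alpha_iF(h_i)|$.

Suppose $x\le p^2$. Then $F$ is analytic and bounded by $1$ on $|h|\le1/(2p^2)$, because $\operatorname{Re}(\log(1+z)/z)\ge0$ for $|z|\le\frac12$. By Cauchy's estimates, its Taylor polynomial of degree $p-1$ has error at most $2\cdot2^{-p^2}$ on $|h|\le h_0$. The weights reproduce that polynomial exactly.

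Suppose $x>p^2$. Then $F(h_*)$ and all $F(h_i)$ lie in $[0,2^{-p^2}]$.

In both cases the error is at most $2(1+p4^p)2^{-p^2}$. Take $p=\lceil C\sqrt{\log g}\rceil$. ∎

The spectrum of $t(I-S)$ lies in $[0,t]$. Put $\mathcal E=S^t-\sum_i\alpha_iR_{t/n_i}^{n_i}$. On the nonisolated nodes, $D^{1/2}\mathcal ED^{-1/2}$ is symmetric with operator norm at most $g^{-6}$. Therefore

$$\|D\mathcal E\|_\Sigma\le g^{-6}\Big(\sum_u\sqrt{\deg(u)}\Big)^2\le g^{-5}\operatorname{vol}.$$

At most $g^2$ steps change the graph. By (12) and the resolvent bound,

$$\sum_k\Delta_k(S^t)\le2g^{-3}\operatorname{vol}_0+\sum_i|\alpha_i|\,n_i\sum_k\Delta_k(R_{t/n_i})\le\Xi\operatorname{vol}_0 .$$

This completes the proof of Theorem 4.1. ∎

## B Proof of Theorem 4.2

Write $\|f\|_{(k)}=\sum_u\deg_k(u)\|f(u)\|$. The walk and the resolvents of $\mathcal G_k$ are contractions for this seminorm. For fixed $k$ and $\theta$, the differences $e_l=\|h_k^l-h_{k+1}^l\|_{(k+1)}$ satisfy $e_0=0$ and

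$$e_l\le\Gamma\sum_{i=1}^r\big(e_{l-1}+B\Delta_k(S^{t_{l,i}})\big).$$

Also $\|\pi_k-\pi_{k+1}\|_1\le2(\operatorname{vol}_k-\operatorname{vol}_{k+1})/\operatorname{vol}_k$ whenever $\operatorname{vol}_{k+1}>0$. In that case,

$$\|z_\theta(\mathcal G_k)-z_\theta(\mathcal G_{k+1})\|\le\frac{B(r\Gamma)^L}{r\operatorname{vol}_{k+1}}\sum_{l,i}\Delta_k(S^{t_{l,i}})+2B\,\frac{\operatorname{vol}_k-\operatorname{vol}_{k+1}}{\operatorname{vol}_k}.$$

The right side does not depend on $\theta$.

Divide the graphs of positive volume into $O(\log g)$ phases according to $\lfloor\log_2\operatorname{vol}_k\rfloor$. Apply Theorem 4.1 starting from the first graph of each phase. The steps within that phase contribute at most $BL(r\Gamma)^L\Xi$. Each step that leaves a phase contributes at most $2B$. Summing over the phases proves the theorem. ∎

## C Proof of Theorem 4.3

We use two deterministic algorithms.

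- A Laplacian system with $m$ edges and polynomially bounded weights can be solved to relative energy-norm error $\xi$ in time $m^{1+o(1)}\log(1/\xi)$ [22]. Grounded systems reduce to this case by adding a ground node.
- Fix an integer demand in a directed graph with $m$ arcs and polynomially bounded positive integer capacities and costs. The minimum cost of routing it can be maintained within a factor $1+\xi$ under arc deletions in total time $m^{1+o(1)}/\xi$ [21, Theorem 1.7].

We may assume $d/\eta\le g$, since otherwise recomputation after every request meets both claimed bounds. Set $\zeta=\eta/(8d^2)$ and $\xi=(\zeta/\Xi)^2$, with a sufficiently large constant in $\Xi$. The algorithm works in epochs. Within an epoch, the subscript $0$ refers to its first graph.

**Starting an epoch.** Evaluate the scattering tree and store all intermediate signals. Compute $S^ty$ directly if $t<t_0$. Otherwise use Lemma A.6, and compute each $R_{t/n_i}^{n_i}y$ by $n_i$ successive solves.

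Clip all resolvent inputs to $[-2,2]$ and all signals after an absolute value to $[0,2]$. Round stored values to multiples of $1/N$, where $N$ is a sufficiently large fixed power of $g$. Each operation then has numerical error at most $\xi$ per entry. There are at most $d\,\Xi$ solves. Output the resulting embedding throughout the epoch.

**Monitoring a solve.** For a solve with stored input $y$ and parameter $\tau$, define

$$E_k=\min_\phi\Big\{(\phi-y)^\top D_k(\phi-y)+\tfrac\tau2\phi^\top\mathcal L_k\phi\Big\}=y^\top D_k(I-R_{\tau,k})y .$$

The objective decreases with $k$, and $R_{\tau,k}y$ minimizes it. The argument for (6), followed by Cauchy–Schwarz, gives

$$\|R_{\tau,k}y-R_{\tau,0}y\|_{(k)}^2\le\operatorname{vol}_0\,(E_0-E_k). \tag{13}$$

The formula for $E_k$ and the bound $\|y\|_\infty\le2$ give

$$E_k-E_{k+1}\le4\Delta_k(R_\tau)+8(\operatorname{vol}_k-\operatorname{vol}_{k+1}). \tag{14}$$

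Let $\tilde E_k$ be the same minimum with $D_0$ in place of $D_k$. Then

$$E_k\le\tilde E_k\le E_k+16(\operatorname{vol}_0-\operatorname{vol}_k). \tag{15}$$

By Thomson's principle, $\tilde E_k=y^\top D_0y-\mathcal F_k$. Here $\mathcal F_k\in[0,4\operatorname{vol}_0]$ is the least energy of a flow that routes $D_0y$ to a ground node. Surviving edges have conductance $\tau/2$, and each node $u$ is joined to the ground with conductance $\deg_0(u)$.

We maintain $\mathcal F_k$ to additive error $\xi\operatorname{vol}_0$ by the following reduction. Multiply the demand by $N$ to make it integral. Replace each resistance $r_e$ by $\lceil Nr_e\rceil$. Put $\xi'=\xi/100$, and replace $f^2$ by its linear interpolant at the points

$$f_0=0,\qquad f_1=1,\qquad f_{i+1}=\lceil(1+\xi')f_i\rceil,$$

up to the total demand. The interpolant exceeds $f^2$ by at most $(\xi'f+1)^2/4$. Represent each linear piece by an arc in each direction, with capacity $f_{i+1}-f_i$ and cost $\lceil Nr_e\rceil(f_i+f_{i+1})$.

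This gives $O(m\log g/\xi)$ arcs with polynomially bounded integer data. We add unused arcs if needed, so that there are at least $g$. Run the flow algorithm with accuracy $\xi'$. After rescaling, the relative error is at most $\xi/8$ and the additive error is at most $\xi/2$, provided $N$ is large enough. Each monitor thus takes total time $m^{1+o(1)}\operatorname{poly}(1/\xi)$.

**Ending an epoch.** Start a new epoch, before producing the next output, as soon as either of the following happens:

- the volume has dropped by more than $\xi\operatorname{vol}_0$;
- some monitored estimate has risen by more than $3\xi\operatorname{vol}_0$.

**Accuracy.** During an epoch, $\mathcal F_k-\mathcal F_0\le5\xi\operatorname{vol}_0$. By (15), $E_0-E_k\le21\xi\operatorname{vol}_0$. By (13), the stored output of each solve is within $6\sqrt\xi\operatorname{vol}_0$ of the current resolvent applied to its stored input, in $\|\cdot\|_{(k)}$.

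Errors add along a chain of solves, since resolvents are contractions. The approximation of Lemma A.6 adds at most $2g^{-6}\operatorname{vol}_0\le\zeta\operatorname{vol}_0/2$. For short walks, apply (12) directly to the pair $\mathcal G_0,\mathcal G_k$. By the choice of $\xi$, every stored value of $S^ty$ is within $\zeta\operatorname{vol}_0$ of $S_k^ty$.

Each scattering layer at most doubles the previous error and adds $2\zeta\operatorname{vol}_0$. All tree signals therefore have error at most $2^L\zeta\operatorname{vol}_0\le2d\zeta\operatorname{vol}_0$. Each coefficient has error at most $4d\zeta+4\xi\le\eta/d$.

**Number of epochs.** If a monitor ends an epoch, then $\mathcal F_k-\mathcal F_0\ge\xi\operatorname{vol}_0$. By (15), $E_0-E_k\ge\xi\operatorname{vol}_0$. So, by (14), every completed epoch satisfies

$$\sum_{k\text{ in the epoch}}\Big(4\sum_\tau\Delta_k(R_\tau)+8(\operatorname{vol}_k-\operatorname{vol}_{k+1})\Big)\ge\xi\operatorname{vol}_0 .$$

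The same $O(\log^2g)$ values of $\tau$ occur in all epochs. Consider the epochs whose initial volume lies in $(v/2,v]$, and apply Theorem 4.1 from the start of the first one. There are at most $O(\Xi/\xi)$ of them. Summing over dyadic $v$ gives $g^{o(1)}\operatorname{poly}(d/\eta)$ epochs. Each costs $m^{1+o(1)}\operatorname{poly}(d/\eta)$. ∎

## D Proof of Corollaries 4.4 and 4.5

**Corollary 4.4.** True and maintained embeddings have norm at most $F=2\sqrt d$. A minimizer of (1) therefore has norm at most $C_2F/\lambda$. Compare the gradients for two sets of embeddings at one of the minimizers. Strong convexity gives

$$\|w^\star(Z)-w^\star(\hat Z)\|\le\frac\kappa n\sum_i\|z_i-\hat z_i\|,\qquad\kappa=\frac{C_2}\lambda\Big(1+\frac{\gamma_1F^2}\lambda\Big).$$

At any release, the embeddings used in the last fit are within average distance $\eta$ of the maintained ones, and so within $2\eta$ of the true ones. Thus $w$ is within $(2\kappa+1)\eta$ of the true minimizer. The same holds for a fresh run of steps 1 and 2. Choose $\eta<1$ with

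$$2(2\kappa+1)\eta<\frac{\alpha\epsilon}{\sqrt{2\log(1.25/\delta)}} .$$

Two Gaussians with covariance $\alpha^2I$ whose means differ by less than the right side satisfy both certification inequalities [23, Theorem A.1].

By Theorem 4.3, the embeddings change $n\,g^{o(1)}\operatorname{poly}(d/\eta)$ times in total. Hence there are $g^{o(1)}\operatorname{poly}(d/\eta)$ fits. Gradient descent performs each in time $n\operatorname{poly}(d,\lambda^{-1},\eta^{-1})$. There are $O(nm)$ requests, and each release costs $O(d)$. Adding the time to maintain the embeddings proves the claim. ∎

**Corollary 4.5.** By the chain rule, the signals $(h^l,\partial_\theta h^l)$ form a diffusion network with $C^1$ layer maps. Compactness and induction on $l$ bound its signals and Lipschitz constants independently of the graph and the walk lengths. The loss gradient for one graph is a Lipschitz function of this network's output. Apply Theorem 4.2 to each graph and average over the $n$ graphs to obtain

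$$\sum_{\text{requests}}\ \sup_\theta\|\nabla\mathcal R_{\rm before}(\theta)-\nabla\mathcal R_{\rm after}(\theta)\|\le C'\Xi. \tag{16}$$

Store every $\zeta_s$ and its mean. After a request, process $s=0,1,\dots$ in order. Update the mean by evaluating the affected graph's gradient at $\theta_s$ before and after the deletion. Then transform $\zeta_s$ by a maximal coupling of the old and new Gaussians. The first time its value changes, generate the rest of the trajectory afresh.

Conditionally on the preceding steps, each new $\zeta_s$ has the correct Gaussian law. By induction over requests, the stored trajectory has exactly the law of fresh training.

Two Gaussians with covariance $\alpha^2I$ and means at distance $a$ have total variation distance at most $a/(\alpha\sqrt{2\pi})$. A union bound over the $N$ steps, together with (16), bounds the expected number of retrainings by $C'N\Xi/\alpha$. ∎
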